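# Seriation from adaptive linear measurements: an unconditional barrier and optimal trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the seriation of a noisy permuted Robinson matrix of size $n$, with entries in $[0,1]$, in the Toeplitz and latent position models. Up to logarithms, Berenfeld, Carpentier and Verzelen obtained the Frobenius risk $n^{3/4}$ in polynomial time, against a minimax risk of $n^{1/2}$, and gave low-degree evidence for this gap. We prove a version of the barrier that rests on no conjecture. Under Gaussian noise, a procedure that accesses the data through $Q\in[n,n^2]$ adaptive linear measurements has worst-case risk at least of order $nQ^{-1/4}/\log n$, whatever its running time. In particular, $n^{o(1)}$ matrix-vector products cannot improve the exponent $3/4$. Conversely, $O(\log^3 n)$ products achieve this exponent in polynomial time. An exponential-time procedure matches the lower bound, up to logarithms, for all $Q\in[Cn\log^2n,n^2]$.

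## 1 Introduction

### 1.1 Context and motivation

In noisy seriation, $n$ objects must be arranged on a line from a matrix of similarities $Y=X+E$. In the correct order, $X$ is a *Robinson matrix*: it is symmetric, and its rows do not increase as one leaves the diagonal. Berenfeld, Carpentier and Verzelen [2] assess an ordering $\hat\Pi$ by

$$\ell_2(\hat\Pi)=\inf_{R\text{ Robinson}}\|\hat\Pi X\hat\Pi^\top-R\|_F .$$

For bounded Toeplitz and latent position matrices, they show that exhaustive search has risk about $n^{1/2}$. Their polynomial-time algorithm PINES has risk $O(n^{3/4}\log^{1/4}n)$.

The evidence that the exponent $3/4$ cannot be improved efficiently concerns polynomial estimators of low degree. To pass from those to other algorithms requires a conjecture. Many practical methods, such as Lanczos iterations, approximate message passing or gradient descent on a least-squares criterion, use $Y$ only through matrix-vector products. They may sort, threshold or restart between two products, and need not resemble polynomials. We ask how far such methods can improve on $n^{3/4}$ when all computation other than access to $Y$ is free.

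### 1.2 Related works

**Lower bounds for seriation.** The low-degree bound of [2] builds on [18] and covers the latent position model. It was extended to the Toeplitz model with a uniform permutation by Even, Giraud and Verzelen [10]; see also [4]. Active seriation, in which single entries are sampled adaptively, is studied in [7].

**Linear queries.** Simchowitz, El Alaoui and Recht [19] and Kacham and Woodruff [14] show that a nearly logarithmic number of rounds is needed to find dense spikes above the spectral threshold. We work below that threshold, with arbitrarily many rounds. The lower bounds of Celentano, Montanari and Wu [5] concern a fixed number of coordinatewise iterations and signals of fixed rank.

**Planted cliques.** These are the closest results. Rácz and Schiffer [16] show that finding a $k$-clique takes about $n^2/k^2$ entry queries. For linear queries and $k=o(\sqrt n)$, Rashtchian, Woodruff, Ye and Zhu [17] prove a detection lower bound of about $n^2/k^4$. They also show that finding a biclique takes about $n/k$ one-sided matrix-vector products. See [11] for memory lower bounds.

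Several planted blocks can often be reduced to a single one by generating the others oneself [15]. This route does not seem available for a band matrix, because each known stretch of the ordering gives away the next one.

### 1.3 Contributions

Our results hold in both models of [2], for signals with entries in $[0,1]$.

1. Our main result is a lower bound under Gaussian noise. With $Q\in[n,n^2]$ adaptive linear measurements, the risk is at least of order $nQ^{-1/4}/\log n$. For matrix-vector products whose query vectors span a delocalized subspace, the bound stays at $n^{3/4}/\log n$ up to $\sqrt n/4$ products.
2. We recover the risk bound of PINES in polynomial time from $O(\log^3n)$ products. Thus $3/4$ is exactly the optimal exponent for methods that use $n^{o(1)}$ products.
3. We determine, up to logarithms, the minimax risk under a measurement budget. It is of the trivial order $n$ for $Q\le cn/\log n$, and it is $nQ^{-1/4}$ for $Cn\log^2n\le Q\le n^2$. The upper bound uses exponential time.

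The lower bound comes from two implications. If the queries are poorly aligned with the true neighborhoods, then exchanging two lightly queried objects hardly changes the law of the answers. If such exchanges hardly change this law, then the queries cannot be well aligned with the neighborhoods.

The second implication is in the spirit of the principle that privacy implies generalization [1, 9], and we prove it by an exchangeable-pair computation as in [6]. Here stability is not given in advance, so the two implications form a circle. We break it by showing that, at each time, the alignment is very unlikely to lie in one intermediate interval. It starts at zero and moves by small steps, so it cannot get past that interval.

### 1.4 Organization of the paper

Section 2 defines the models. Section 3 gives the polynomial-time procedure, Section 4 the lower bound, and Section 5 the optimal risk for a given budget. Section 6 discusses the scope of the results. The proofs are in the appendix.

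**Notation.** We write $x\preceq y$ if $x\le Cy$ for a numerical constant $C$, and $x\asymp y$ if also $y\preceq x$. Throughout, $n$ exceeds a numerical constant. The vector $Z_i$ is the $i$-th row of $Z$, and $(e_i)$ is the canonical basis. For a positive semidefinite matrix $P$, we put $\|x\|_P^2=x^\top Px$. We identify a clustering with the orthogonal projector $\Gamma$ onto the vectors that are constant on its clusters.

## 2 Statistical models

Let $Y=X+E$, where the $n^2$ entries of $E$ are independent and satisfy $\mathbb Ee^{sE_{ij}}\le e^{s^2/2}$ for all $s\in\mathbb R$. The signal is

$$X_{ij}=\varphi(v_i-v_j),$$

for an unknown even function $\varphi:\mathbb R\to[0,1]$ that is non-increasing on $\mathbb R_+$.

**Toeplitz model (Toe).** Here $v_i=(\pi(i)-1/2)/n$ for an unknown permutation $\pi$.

**Latent position model (Lat).** Here the $v_i$ are i.i.d. uniform on $[0,1]$ and independent of $E$.

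**Measurements.** A *procedure* chooses matrices $M_1,M_2,\dots$ and receives the exact values $\langle Y,M_t\rangle$. Each choice, and the final ordering, may be any measurable function of the earlier answers and of internal randomness. A *product* $Yu$ or $Y^\top u$ amounts to $n$ measurements. We write $\mathfrak R(Q)$ for the minimax value of $\mathbb E\ell_2(\hat\Pi)$ over procedures that make at most $Q$ measurements. Statements about $\mathfrak R$ hold in each of the two models.

**Width.** Let $(M_t)$ now be an orthonormal basis of the span of the queries. The *load* of object $i$ is

$$\rho_i=\sum_t\big(\|M_te_i\|^2+\|M_t^\top e_i\|^2\big).$$

It depends only on the span and increases with it. The *width* of a run is the smallest $h$ such that at most $h$ objects have load greater than $h$. The loads sum to at most $2Q$, so

$$\text{width}\le\min(n,\sqrt{2Q}).\tag{1}$$

Suppose that the queries are $T$ products, and let $P$ project onto the span of the query vectors. The query matrices then lie in $\{M:(I-P)M(I-P)=0\}$. The projection of $e_ie_j^\top$ on this space has squared norm at most $P_{ii}+P_{jj}$. Therefore

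$$\rho_i\le2(T+nP_{ii}).\tag{2}$$

## 3 A computational method with few products

We first show that the rate $n^{3/4}$ is within reach of the methods covered by our lower bound. A direct spectral approach is costly: the relevant singular values of $X$ range from $\sqrt n$ to $n$, and there may be $\sqrt n$ of them. Like [3], we combine power iterations with $k$-means. We then project out the cluster indicators and repeat, which removes many directions at once.

Set $m=\lceil\sqrt{n/\log n}\rceil$ and $L=\lceil\log n\rceil$. Given a matrix $Z$ with $n$ columns, start from $S_0=0$ and perform the following steps for $t=0,\dots,L-1$.

1. Put $Z_t=Z(I-S_t)$ and $A_t=Z_tZ_t^\top$. Let $F_t=A_t^{t/2}$ for even $t$, and $F_t=Z_t^\top A_t^{(t-1)/2}$ for odd $t$. These matrices are never formed.
2. Draw a Gaussian matrix $\Omega_t$ with $\lceil C\log n\rceil$ rows, and compute $\Omega_tF_tZ$. Each row costs $t+1$ products.
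3. Split the columns of this sketch into at most $m$ clusters, using a constant-factor approximation algorithm for $k$-means [13].
4. Let $S_{t+1}$ project onto the span of the range of $S_t$ and the cluster indicators.

To seriate $Y$, assign each row to one of two halves by a fair coin, and run this subroutine on each half. Define $\hat X_i=S_LY_i$, with $S_L$ computed from the half that does not contain $i$. A last Gaussian sketch, costing $O(\log n)$ products, gives approximations $\tilde d(i,j)$ of $\|\hat X_i-\hat X_j\|$. Finally, run PINES on $\min(\tilde d,D)$, with $D\asymp(n\log n)^{1/4}$ as specified in Appendix B.

**Theorem 1.** *In (Toe) and (Lat), this procedure uses $O(\log^3n)$ products and polynomially many arithmetic operations. It satisfies*

$$\mathbb E\ell_2(\hat\Pi)\preceq n^{3/4}\log^{1/4}n .$$

## 4 Unconditional lower bound

In this section the entries of $E$ are standard Gaussian. For $h\in[\sqrt n,n]$, consider the band

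$$\varphi(u)=\lambda\mathbf 1\{|u|\le16w/n\},\qquad w=\Big\lceil\frac{n\log n}h\Big\rceil,\qquad\lambda=\frac{c_0}{\log^{3/2}n},\tag{3}$$

where $c_0>0$ is a small numerical constant. The procedure may know $\varphi$.

**Theorem 2.** *Take $\varphi$ as in (3), either in (Lat) or in (Toe) with $\pi$ uniform. Every procedure satisfies*

$$\mathbb P\Big(\text{width}\le h\ \text{ and }\ \ell_2(\hat\Pi)\le\frac{c_0\,n}{3\sqrt h\,\log n}\Big)\preceq\frac{\log n}{\sqrt n}.$$

The next statement follows from (1) and (2). Take $h=\min(n,\sqrt{2Q})$ for (i), $Q=nT$ for (ii), and $h=\sqrt n$ for (iii).

**Corollary 3.** *In either model with Gaussian noise, the worst-case risk of a procedure is at least a constant times:*

- *(i) $nQ^{-1/4}/\log n$, if it makes at most $Q\in[n,n^2]$ measurements;*
- *(ii) $n^{3/4}T^{-1/4}/\log n$, if its queries are at most $T\in[1,n]$ products;*
- *(iii) $n^{3/4}/\log n$, if its queries are at most $\sqrt n/4$ products and, with probability at least $1/2$ on every instance, $P_{ii}\le1/(4\sqrt n)$ for all but $\sqrt n$ indices $i$.*

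The average of the $P_{ii}$ is at most $T/n$. Part (iii) therefore asks that the query space be spread over the coordinates, with $\sqrt n$ exceptions allowed.

Theorem 2 rests on a result that does not use the band structure. It says that lightly queried objects cannot be matched with their neighbors much better than by random guessing.

**Proposition 4.** *Let $h\in[\sqrt n,n]$ and $1\le k\le130\,n\log n/h$. Let $B$ be a symmetric $0/1$ matrix with at most $k$ ones per row. Let $X_{ij}=\lambda B_{\pi(i)\pi(j)}$, with $\pi$ uniform, $\lambda$ as in (3), and Gaussian noise. Suppose that a procedure always has width at most $h$ and outputs a set $\mathcal A$ of at most $p$ ordered pairs of distinct objects. Then*

$$\mathbb E\,\#\{(i,j)\in\mathcal A:\ \rho_j\le200h,\ X_{ij}\ne0\}\le\frac{4kp}n+1 .$$

## 5 Information-theoretic bounds for a given budget

### 5.1 Upper bound

**Theorem 5.** *Let $Cn\log^2n\le Q\le n^2$. There is a procedure making at most $Q$ measurements, all of the form $u^\top Yu'$, such that*

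$$\mathbb E\ell_2(\hat\Pi)\preceq nQ^{-1/4}\log^2n$$

*for every permuted Robinson matrix $X\in[0,1]^{n\times n}$, with noise as in Section 2. Consequently, in (Toe) and (Lat),*

$$\frac n{Q^{1/4}\log n}\preceq\mathfrak R(Q)\preceq\frac{n\log^2n}{Q^{1/4}} .$$

As in [16], the procedure starts with an exhaustive search on a random submatrix, of side about $\sqrt Q$. Comparing every other object with this submatrix would exceed the budget. Instead, we repeatedly double the set of clustered objects. Each doubling strengthens the signal enough to halve the number of measurements per object, so all stages have about the same cost.

### 5.2 Lower bound for small budgets

The loss never exceeds $n$. Somewhat below $n$ measurements, this trivial bound is sharp.

**Proposition 6.** *If $Q\le cn/\log n$ for a small numerical constant $c$, then $\mathfrak R(Q)\asymp n$.*

So the optimal risk drops from $n$ to about $n^{3/4}$ within a polylogarithmic window around $Q=n$. Up to logarithms, each further gain of a factor $g$ multiplies the required budget by $g^4$.

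## 6 Discussion

### 6.1 Comparison with low-degree bounds

Theorem 2 and the bounds of [2, 4, 10] cover different classes. A polynomial of degree two may depend on all of $Y$, whereas our procedures see a small part of $Y$ and process it arbitrarily. Theorem 2 does not exclude all polynomial-time algorithms. For instance, it says nothing about those that form $YY^\top$ exactly or first apply a nonlinear function to every entry.

Some smoothness of the noise is also necessary. With Bernoulli observations, one exact real measurement can encode the whole matrix.

### 6.2 Localized products

Corollary 3(i) is sharp up to logarithms, and so is (ii) for polylogarithmic $T\ge C\log^3 n$. We do not know whether (ii) is sharp for polynomial $T$, or whether (iii) holds without delocalization. The undecided case involves query spaces concentrated on many more than $\sqrt n$, but many fewer than $n$, coordinates.

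## 7 Conclusion

In the Toeplitz and latent position models, $3/4$ is the optimal risk exponent for procedures that make $n^{1+o(1)}$ linear measurements. It is attained efficiently, and unlimited computation does not improve it. Reaching the minimax exponent $1/2$ takes $n^{2-o(1)}$ measurements.

## Appendix A. Probabilistic bounds

Each of the following standard facts [20] holds with probability at least $1-n^{-5}$.

**Noise.** We have $\|E\|_{\rm op}\preceq\sqrt n$. For a fixed orthogonal projector $S$, we have $\|SE_i\|^2\preceq\operatorname{rank}S+\log n$.

**Johnson–Lindenstrauss (JL).** Fix at most $n$ points in $\mathbb R^q$, a number $\zeta\in(0,1)$, and $d\ge C_\zeta\log n$. A $d\times q$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries preserves all pairwise distances within a factor $1\pm\zeta$. If $d\le q$, so does $\sqrt{q/d}$ times a uniformly random matrix with $d$ orthonormal rows.

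For a clustering $\Gamma$ of the rows of $Z$, we have the identity

$$\|(I-\Gamma)Z\|_F^2=\sum_{\text{clusters }I'}\frac1{2|I'|}\sum_{i,j\in I'}\|Z_i-Z_j\|^2.\tag{4}$$

Hence JL with $\zeta=1/2$ preserves the costs of all clusterings at once, up to constant factors. Since $\ell_2\le n$, we may ignore events of probability $O(1/n)$ in upper bounds.

## Appendix B. Proofs of Section 3

**Lemma 7.** *Let $Z$ have $n$ columns and at most $n$ rows. Suppose that $\|Z-\bar Z\|_{\rm op}\le\delta$, where $\bar Z$ has at most $m$ distinct columns. With probability at least $1-n^{-4}$, the subroutine gives $\|Z(I-S_L)\|_{\rm op}\preceq\delta$.*

*Proof.* The clustering $\Gamma^*$ of identical columns of $\bar Z$ satisfies $\|Z(I-\Gamma^*)\|_{\rm op}\le\delta$. Let $\Gamma_t$ be the clustering found at step $t$. Using $F_t^\top F_t=A_t^t$, JL and the approximation guarantee, we get

$$\operatorname{tr}(A_t^tA_{t+1})=\|F_tZ_{t+1}\|_F^2\le\|F_tZ(I-\Gamma_t)\|_F^2\le C\|F_tZ(I-\Gamma^*)\|_F^2\le C\delta^2\operatorname{tr}A_t^t .$$

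Let $(\alpha_j,u_j)$ be the eigenpairs of $A_{t+1}$. As $A_t-A_{t+1}$ is positive semidefinite, Jensen's inequality gives

$$\operatorname{tr}(A_t^tA_{t+1})=\sum_j\alpha_j\,u_j^\top A_t^tu_j\ge\sum_j\alpha_j(u_j^\top A_tu_j)^t\ge\operatorname{tr}A_{t+1}^{t+1}.$$

By induction, $\operatorname{tr}A_L^L\le n(C\delta^2)^L$. Thus $\|A_L\|_{\rm op}\le eC\delta^2$. ∎

We use two results of [2]. Let $\sigma$ list the objects by increasing position.

- **[2, Appendix B.1].** Define $d_0(i,j)^2=n\int_0^1(\varphi(u-v_i)-\varphi(u-v_j))^2\,du$. Then $d_0(i,j)\le\sqrt2\,d_0(i,l)$ whenever $v_j$ lies between $v_i$ and $v_l$.
- **[2, Theorem 2].** Let a pseudo-distance $d$ satisfy this same inequality. Suppose that $d(\sigma(p),\sigma(p+1))\le\varepsilon$ for all $p$ and that $|\hat d-d|\le\varepsilon$. Given $\hat d$ and $\varepsilon$, PINES returns in polynomial time a list $\hat\sigma$ which, up to reversal, satisfies $\max_pd(\hat\sigma(p),\sigma(p))\le C_P\varepsilon$. Here $C_P\ge1$ is a numerical constant.

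**Proof of Theorem 1.** Put $\eta=\sqrt{n\log n}$. Cut $[0,1]$ into $m$ equal intervals, and let $I_1,\dots,I_m$ be the corresponding groups of objects. By Chernoff's bound, we may assume that every group has $\asymp\eta$ members in each half of the split.

We may also assume that

$$\big|\|X_i-X_j\|-d_0(i,j)\big|\preceq\sqrt\eta\qquad\text{for all }i,j.\tag{5}$$

In (Lat), apply Hoeffding's inequality to the squared distance, given $v_i$ and $v_j$. In (Toe), we may take $\varphi$ constant on each interval $((q-\frac12)/n,(q+\frac12)/n)$, $q\in\mathbb Z$, and the difference is then zero.

*Step 1: approximation of $X$.* Let $\omega_q$ be the oscillation of $\varphi$ on $[(q-1)/m,(q+1)/m]$, so that $\sum_q\omega_q\le4$. For $j\in I_b$, set $\bar X_{ij}=\varphi(v_i-(b-\frac12)/m)$. This matrix has at most $m$ distinct columns, and $|X_{ij}-\bar X_{ij}|\le\omega_{a-b}$ for $i\in I_a$.

All absolute row and column sums of $X-\bar X$ are therefore $\preceq\eta$, which gives $\|X-\bar X\|_{\rm op}\preceq\eta$. The same oscillation bound gives

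$$\|X_i-X_{i'}\|^2\preceq\eta\quad\text{if $i$ and $i'$ lie in equal or adjacent groups.}\tag{6}$$

*Step 2: estimation of the rows.* Let $S$ be the projector computed from a half $J$. Lemma 7 and the noise bound give $\|X_{J,\cdot}(I-S)\|_{\rm op}\preceq\eta$.

For $i\in I_a$, let $u$ be the uniform probability vector on $J\cap I_a$, so that $\|u\|\preceq\eta^{-1/2}$. By (6),

$$\|(I-S)X_i\|\le\|X_i-X_{J,\cdot}^\top u\|+\|u\|\,\|X_{J,\cdot}(I-S)\|_{\rm op}\preceq\sqrt\eta .$$

If $i\notin J$, then $E_i$ is independent of $S$, and $\operatorname{rank}S\le mL\preceq\eta$. Hence $\max_i\|\hat X_i-X_i\|\preceq\sqrt\eta$.

*Step 3: ordering.* Use $\zeta=1/(4C_P)$ in the last sketch. By Step 2, (5) and (6), there is a constant $C_1$ such that $|\tilde d-d_0|\le\zeta d_0+C_1\sqrt\eta$ and $d_0(\sigma(p),\sigma(p+1))\le C_1\sqrt\eta$.

Set $D=C_1\sqrt\eta/\zeta$, $d=\min(d_0,D)$ and $\hat d=\min(\tilde d,D)$. Separating the cases $d_0\le D$ and $d_0>D$ shows that $|\hat d-d|\le2\zeta D$. Truncation preserves the other hypotheses of PINES, which we run with $\varepsilon=2\zeta D$.

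We obtain $d(\hat\sigma(p),\sigma(p))\le D/2$, so the same bound holds for $d_0$. Let $\Pi$ be the true ordering, suitably oriented. By (5),

$$\ell_2(\hat\Pi)\le\|\hat\Pi X\hat\Pi^\top-\Pi X\Pi^\top\|_F\le2\|(\hat\Pi-\Pi)X\|_F\preceq\sqrt{n\eta}.$$

The number of products is $O(L^2\log n)$. ∎

## Appendix C. Proofs of Section 4

Sections C.1 to C.4 prove Proposition 4. Set $L=\lceil20\log n\rceil$ and $K=\kappa L$, where $\kappa\ge16$ is a large numerical constant. We choose $\kappa$ first and $c_0$ afterwards. Note that $k\le130\sqrt n\log n$.

### C.1 Setting

Condition on the internal randomness. By Gram–Schmidt, we may assume that the queries are orthonormal. By rotation invariance, the noise in each answer is then standard Gaussian given the past, as in [14].

Replace each query $M$ by $n$ rounds, each with query $M/\sqrt n$ and fresh standard Gaussian noise. The sum of these answers, divided by $\sqrt n$, has the law of the original answer. Pad with zero queries up to $N=n^3$ rounds. We now observe

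$$y_t=\langle X,M_t\rangle+\xi_t,\qquad t=1,\dots,N,$$

where the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and $M_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(y_1,\dots,y_{t-1})$. Moreover,

$$\|M_t\|_F^2\le1/n,\qquad |Z|_t^2:=\sum_{s\le t}\langle M_s,Z\rangle^2\le\|Z\|_F^2\quad\text{for all }Z.$$

**Light and heavy objects.** Define

$$\rho_i(t)=\sum_{s\le t}\big(\|M_se_i\|^2+\|M_s^\top e_i\|^2\big),\qquad t_i=\max\{t\le N:\rho_i(t)\le200h\}.$$

Then $\rho_i(N)=\rho_i$. Each $t_i$ is a stopping time, because $M_{t+1}$ is known at time $t$.

The objects in $\mathcal L_t=\{i:t\le t_i\}$ are *light at time $t$*. Those with $t_i<N$ are *heavy*. The width is at most $h$ and the loads sum to at most $2n^2$, so

$$\#\{\text{heavy objects}\}\le\min\Big(h,\frac{n^2}{100h}\Big)\le\frac n{10}.\tag{7}$$

**Alignment.** Define positive semidefinite matrices $P_i(t)$ by

$$\|x\|_{P_i(t)}=|e_ix^\top+xe_i^\top|_{t\wedge t_i}.$$

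Thus $P_i(t)$ is the sum, over $s\le t\wedge t_i$, of the outer squares of $(M_s+M_s^\top)e_i$. It follows that

$$\|P_i(t)\|_{\rm op}\le4,\qquad\operatorname{tr}P_i(t)\le400h.\tag{8}$$

For a position $a\in[n]$, let $x^a=x^a(\pi)$ have coordinates $x^a_j=B_{a\pi(j)}$. It has at most $k$ ones. Our measure of alignment is

$$G_t(\pi)=\max_{i,a}\|x^a(\pi)\|_{P_i(t)} .$$

We regard it, and all similar quantities, as functions of $\pi$ and of the answers $y$. The objects $M_t$, $t_i$, $\mathcal L_t$ and $P_i(t)$ are functions of $y$ alone.

Let $\pi^{jl}$ be $\pi$ with the values at $j$ and $l$ exchanged. For every fixed $y$,

$$G_0=0,\qquad G_t\le G_{t+1}\le G_t+1,\qquad|G_t(\pi^{jl})-G_t(\pi)|\le3.\tag{9}$$

Indeed, one round adds at most $4k/n\le1$ to each squared seminorm. An exchange moves $x^a$ by at most $\sqrt2$ in Euclidean norm, and (8) applies.

### C.2 Exchanging two light objects

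**Lemma 8.** *Fix $j,l\in[n]$ and a stopping time $\tau\le N$. Let $H(\pi,y)\in[0,\bar H]$ be $\mathcal F_\tau$-measurable in $y$. Suppose that $H$ vanishes unless $j,l\in\mathcal L_\tau$ and $G_\tau(\pi)\le2K$. Then*

$$\mathbb EH(\pi,y)\le2\,\mathbb EH(\pi^{jl},y)+\bar Hn^{-30}.$$

*Proof.* Fix $\pi$ and put $u=e_j-e_l$. The signal for $\pi^{jl}$ is $(I-uu^\top)X(I-uu^\top)$. The difference between the two signals is therefore

$$\Delta=u(Xu)^\top+(Xu)u^\top-(u^\top Xu)\,uu^\top,\qquad Xu=\lambda(x^{\pi(j)}-x^{\pi(l)}).$$

The first two terms expand into four matrices $\pm\lambda(e_i(x^a)^\top+x^ae_i^\top)$ with $i\in\{j,l\}$. The last term has Frobenius norm at most $4\lambda$. Wherever $H\ne0$, we thus have

$$|\Delta|_\tau\le\lambda(8K+4)=:\varepsilon .$$

Choose $c_0$ so that $\varepsilon^2\le1/(240\log n)$.

Let $\mathbb P_\pi$ be the law of $y$ given $\pi$. On $\mathcal F_\tau$,

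$$\frac{d\mathbb P_\pi}{d\mathbb P_{\pi^{jl}}}=\exp\big(W_\tau+\tfrac12|\Delta|_\tau^2\big),\qquad W_t=\sum_{s\le t}\langle M_s,\Delta\rangle\big(y_s-\langle M_s,X\rangle\big).$$

Under $\mathbb P_\pi$, the process $\exp(\beta W_t-\beta^2|\Delta|_t^2/2)$ is a martingale. Taking $\beta=1/(2\varepsilon^2)$ gives

$$\mathbb P_\pi\big(W_\tau>\tfrac12,\ |\Delta|_\tau\le\varepsilon\big)\le e^{-1/(8\varepsilon^2)}\le n^{-30}.$$

On the rest of $\{H\ne0\}$, the likelihood ratio is at most $e^{(1+\varepsilon^2)/2}\le2$. Hence

$$\mathbb E_\pi H(\pi,y)\le2\,\mathbb E_{\pi^{jl}}H(\pi,y)+\bar Hn^{-30}.$$

Average over $\pi$, and use that $\pi\mapsto\pi^{jl}$ is an involution. ∎

### C.3 Control of the heavy objects

**Lemma 9.** *With probability at least $1-2n^{-11}$, for all $a$ and all $t$ such that $G_t\le K+1$,*

$$\#\{j\notin\mathcal L_t:x_j^a=1\}\le(K/8)^2.$$

*Proof.* List the heavy objects as $j_1,j_2,\dots$ by increasing $t_j$, breaking ties by index. Put $\tau_q=t_{j_q}$, or $\tau_q=N$ if $j_q$ does not exist. This is a stopping time, at which $j_1,\dots,j_q$ are known. Every object outside $\{j_1,\dots,j_{q-1}\}$ is light at time $\tau_q$.

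Cut the list into consecutive batches of length $b=\lfloor n/(8k)\rfloor$. There are at most $\lceil h/b\rceil\preceq\log n$ batches. Fix a batch and a position $a$. Call a member $j$ of the batch a *hit* if $x_j^a=1$.

For $1\le r\le L$, let $\mathcal D_r$ be the event that there is an $r$-th hit $j_q$ and that $G_{\tau_q}\le2K-3r$. Let $\mathcal D_0$ be the sure event. For a rank $q$ in the batch, let $H_{qjl}$ be the indicator that

- $j_q=j$ and $l\notin\{j_1,\dots,j_{q-1}\}$;
- $j$ is the $r$-th hit, and $G_{\tau_q}\le2K-3r$.

By (7), $\mathbf 1_{\mathcal D_r}\le\frac2n\sum_{q,j,l}H_{qjl}$.

Suppose that $H_{qjl}(\pi^{jl},y)=1$. Then $x_l^a(\pi)=1$. The exchange does not affect $j_1,\dots,j_{q-1}$, so under $\pi$ there are also $r-1$ hits before rank $q$. By (9), $G_{\tau_q}(\pi)\le2K-3(r-1)$. As $G$ is monotone in time, $(\pi,y)\in\mathcal D_{r-1}$. For each $q$, it follows that

$$\sum_{j,l}H_{qjl}(\pi^{jl},y)\le k\,\mathbf 1_{\mathcal D_{r-1}}(\pi,y).$$

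Lemma 8, applied at the times $\tau_q$, now yields

$$\mathbb P(\mathcal D_r)\le\frac{2b}n\big(2k\,\mathbb P(\mathcal D_{r-1})+n^{-28}\big)\le\tfrac12\mathbb P(\mathcal D_{r-1})+n^{-28}.$$

Thus $\mathbb P(\mathcal D_L)\le2n^{-13}$. Exclude these events for all positions and all batches.

If $G_t\le K+1$, then $G_t\le2K-3L$, so each batch has fewer than $L$ hits with $t_j<t$. Their total number is at most $CL\log n$. This is at most $(K/8)^2$ when $\kappa$ is large. ∎

### C.4 Control of the light objects

**Lemma 10.** *Fix $t,i,a$. Let $P=P_i(t)$, let $z_j=x_j^a\mathbf 1\{j\in\mathcal L_t\}$, and let $f=\|z\|_P$. Then*

$$\mathbb P\big(|f-K|\le K/4+1,\ G_t\le K+1\big)\le2n^{-13}.$$

*Proof.* For $0\le r\le L$, define

$$\mathcal E_r=\{|f-K|\le K/4+1+3r,\ \ G_t\le K+1+3r\}.$$

On each of these events, $K/2\le f\le3K/2$ and $G_t\le2K$. Fix $r<L$ and set

$$H_{jl}=\mathbf 1\{j,l\in\mathcal L_t\}\,z_j\,|(Pz)_j|\,\mathbf 1_{\mathcal E_r}.$$

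By (8), $H_{jl}\le4\sqrt n$. Since $f^2=\sum_jz_j(Pz)_j$ and $|\mathcal L_t|\ge n/2$,

$$\frac{K^2}4\,\mathbb P(\mathcal E_r)\le\frac2n\sum_{j,l}\mathbb EH_{jl}.\tag{10}$$

For $j,l\in\mathcal L_t$, the exchange replaces $z$ by $z+(z_l-z_j)(e_j-e_l)$. It moves $f$ and $G_t$ by at most $3$. Therefore

$$H_{jl}(\pi^{jl},y)\le z_l\big(|(Pz)_j|+P_{jj}+|P_{jl}|\big)\mathbf 1_{\mathcal E_{r+1}},$$

where the right-hand side is evaluated at $(\pi,y)$. The factor $z_j$ has become $z_l$, so we can sum over $j$ by Cauchy–Schwarz. By (8),

$$\sum_j|(Pz)_j|\le2\sqrt n\,f,\qquad\sum_jP_{jj}\le400h,\qquad\sum_j|P_{jl}|\le4\sqrt n.$$

Together with $\sum_lz_l\le k$, this gives

$$\sum_{j,l}H_{jl}(\pi^{jl},y)\le k\,(4\sqrt nK+400h)\,\mathbf 1_{\mathcal E_{r+1}}.$$

Applying Lemma 8 in (10), we obtain

$$\mathbb P(\mathcal E_r)\le\Big(\frac{64k}{\sqrt nK}+\frac{6400\,kh}{nK^2}\Big)\mathbb P(\mathcal E_{r+1})+n^{-28}.$$

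Both $k/\sqrt n$ and $kh/n$ are at most $130\log n$. The factor in parentheses is thus at most $1/2$ when $\kappa$ is large. Iterating gives $\mathbb P(\mathcal E_0)\le2^{-L}+2n^{-28}\le2n^{-13}$. ∎

**Proof of Proposition 4.** Suppose that $G_N\ge K$. By (9), there is a time $t$ with $K\le G_t\le K+1$. Let $(i,a)$ attain the maximum that defines $G_t$.

On the event of Lemma 9, (8) gives $\|x^a-z\|_{P_i(t)}\le K/4$. The event of Lemma 10 then occurs for $(t,i,a)$. A union bound over the $n^5$ triples yields

$$\mathbb P(G_N\ge K)\le4n^{-8}.$$

Now, for $j\ne i$ and $l\ne i$, set

$$H_{ijl}=\mathbf 1\{(i,j)\in\mathcal A,\ j,l\in\mathcal L_N,\ G_N\le K\}\,B_{\pi(i)\pi(j)}.$$

On $\{G_N\le K\}$, the count in the proposition is at most $\frac2n\sum H_{ijl}$. Moreover,

$$H_{ijl}(\pi^{jl},y)\le\mathbf 1\{(i,j)\in\mathcal A\}\,B_{\pi(i)\pi(l)},$$

and the right-hand sides sum to at most $kp$. By Lemma 8, the expected count is at most

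$$4n^{-6}+\frac2n\,(2kp+n^{-27})\le\frac{4kp}n+1.\qquad∎$$

### C.5 Proof of Theorem 2

**Lemma 11.** *Let $X\in\{0,\lambda\}^{n\times n}$ have at least $w$ nonzero off-diagonal entries in each row. Let $\mathcal A$ be the set of ordered pairs of distinct objects placed at most $w$ ranks apart by $\hat\Pi$. Put $\nu=\#\{(i,j)\in\mathcal A:X_{ij}\ne0\}$. Then*

$$\ell_2(\hat\Pi)^2\ge\lambda^2(wn-\nu)/4.$$

*Proof.* Let $\nu_i$ be the contribution of row $i$ to $\nu$, and suppose that $\nu_i<w$. After reordering, one side of the diagonal carries at least $(w-\nu_i)/2$ entries $\lambda$ at distance greater than $w$. On that side, at least $w-\nu_i$ of the $w$ nearest entries are zero.

We can thus form at least $(w-\nu_i)/2$ disjoint pairs, each made of a near zero and a far $\lambda$. A Robinson matrix is at least as large at the near entry as at the far one. Each pair therefore contributes at least $\lambda^2/2$ to the squared distance. Sum over the rows. ∎

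**Proof of Theorem 2.** Stop the procedure just before any query that would make its width exceed $h$, and let it then output an arbitrary ordering. This does not affect runs of width at most $h$.

In (Toe), each row has between $16w$ and $32w$ nonzero off-diagonal entries. In (Lat), given $v_i$, this number is binomial with mean in $[15w,32w]$. Since $w\ge\log n$, Chernoff's bound places it in $[w,64w]$ for all rows, with probability at least $1-2n^{-5}$. Condition on order statistics for which this holds; the ranks of the $v_i$ still form a uniform permutation.

In both models, Proposition 4 applies with $k=65w$, the set $\mathcal A$ of Lemma 11, and $p=2wn$. By Markov's inequality, the pairs $(i,j)$ with $j$ not heavy contribute at most $wn/10$ to $\nu$, except with probability $\preceq k/n\preceq\log n/\sqrt n$. By (7), the other pairs contribute at most $2wn/10$. Lemma 11 then gives

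$$\ell_2(\hat\Pi)^2\ge\frac7{40}\lambda^2wn>\frac{c_0^2\,n^2}{9\,h\log^2n}.\qquad∎$$

## Appendix D. Proofs of Section 5

### D.1 Two preliminary bounds

Call a matrix *admissible* if its entries lie in $[0,1]$ and, after some reordering of its rows and of its columns, all rows and columns are unimodal. Every submatrix of $X$ is admissible. The next lemma uses the classical link between total variation and Haar coefficients; see [8].

**Lemma 12.** *Fix a matrix shape with both sides at most $r$, where $2\le r\le n$. There is a finite set $\mathcal N$ with $\log|\mathcal N|\preceq r\log^2n$ that approximates every admissible matrix of this shape with squared Frobenius error $\preceq r\log n$.*

*Proof.* Reorder the matrix and pad it with zeros to a square of dyadic side $r'<2r$. Its total variation, meaning the sum of absolute differences between adjacent entries, is at most $4r'$.

A Haar function on a dyadic square of side $2s$ takes the values $\pm1/(2s)$. It changes sign under a shift by $s$ from one half of the square to the other. Its coefficient is therefore at most half the total variation inside the square. The constant coefficient is at most $r'$. Summing over scales, the coefficient vector $\beta$ satisfies $\|\beta\|_1\le\Lambda$ for an integer $\Lambda\preceq r\log n$.

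Round each coefficient toward zero to an integer. The squared error is at most $\sum_q\min(\beta_q^2,1)\le\Lambda$. There are at most $(2r'^2+1)^\Lambda$ rounded vectors and $(r!)^2$ reorderings. ∎

We also use the basic least-squares inequality. Let $\hat g$ be the point of a finite set that is closest to $\mu+\xi$. Suppose that $|\langle\xi,g-g'\rangle|\le u\|g-g'\|$ for all $g,g'$ in the set. Since $\|\hat g-g\|^2\le2\langle\mu+\xi-g,\hat g-g\rangle$ for every $g$ in the set,

$$\|\hat g-\mu\|\le3\min_g\|g-\mu\|+2u.\tag{11}$$

### D.2 Proof of Theorem 5

**The procedure.** Let $m=\lfloor c\sqrt Q/\log n\rfloor$, with $c$ small. Taking $C$ large in the theorem ensures that $\sqrt n\le m\le n/2$. Let $J_0\subset\dots\subset J_L=[n]$ be initial segments of a uniformly random ordering, with sizes $r_s=\min(2^sm,n)$. Here $L\le\log_2n$.

We build clusterings $\Gamma_s$ of $J_s$ with at most $m$ clusters, starting from singletons. Write $\Gamma_s=U_sU_s^\top$, where the $m$ columns of $U_s$ are normalized cluster indicators or zero. Stage $s$ has three steps.

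1. Draw $\Omega_s\in\mathbb R^{m\times d_s}$ uniformly among matrices with orthonormal columns, where $d_s=\min(m,\lceil C_0m^2\log n/r_s\rceil)$ and $C_0$ is the JL constant for $\zeta=1/2$. Put $W=U_s\Omega_s$ and measure $Y_{J_{s+1},J_s}W$.
2. Choose $\hat Z$ in the net of Lemma 12 so that $\hat ZW$ is closest to this measurement.
3. Let $\Gamma_{s+1}$ be an optimal clustering of the rows of $\hat ZW$ into at most $m$ clusters.

At the end, measure $U_L^\top YU_L$, and let $\hat X$ be the net point closest to $\Gamma_LY\Gamma_L$. Output an ordering that brings $\hat X$ closest to the Robinson matrices. The number of measurements is $m^2+\sum_sr_{s+1}d_s\preceq m^2\log^2n$, which is at most $Q$ when $c$ is small.

**Error in one stage.** Put $Z=X_{J_{s+1},J_s}$. Condition on $\Omega_s$ and on the sets $(J_s)$, which are independent of $E$. Take a subgaussian union bound over the at most $m^{r_s}$ possible matrices $U_s$ and over all pairs of net points. Since $\|W\|_{\rm op}\le1$, the hypothesis of (11) holds with $u^2\preceq r_s\log^2n$, with probability at least $1-n^{-5}$. Hence

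$$\|(\hat Z-Z)W\|_F^2\preceq r_s\log^2n.$$

In the Robinson order, the $\ell_1$ distances between consecutive rows of $Z$ sum to at most $2r_s$, because each column is unimodal. We can therefore group the rows into at most $m$ clusters of $\ell_1$ diameter at most $2r_s/m$. By (4), this clustering $\Gamma^*$ satisfies $\|(I-\Gamma^*)Z\|_F^2\le r_sr_{s+1}/m$. By the optimality of $\Gamma_{s+1}$,

$$\|(I-\Gamma_{s+1})ZW\|_F\le\|(I-\Gamma^*)ZW\|_F+2\|(\hat Z-Z)W\|_F.$$

Either $d_s=m$ and $\Omega_s$ is orthogonal, or $d_s\ge C_0\log n$ and JL applies to the rows of $ZU_s$, which are independent of $\Omega_s$. Multiply the last inequality by $\sqrt{m/d_s}$ and use $m/d_s\le r_s/m$. This gives

$$\|(I-\Gamma_{s+1})Z\Gamma_s\|_F^2\preceq r_sr_{s+1}\frac{\log^2n}m.$$

By Pythagoras' theorem,

$$\|(I-\Gamma_{s+1})Z\|_F^2\le\|Z(I-\Gamma_s)\|_F^2+Cr_sr_{s+1}\frac{\log^2n}m.\tag{12}$$

The inherited error has coefficient one, so errors add up across stages.

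**Summing the errors.** Let $D_{ij}=\|X_i-X_j\|^2/n$, and let $D_{ij}^s$ be the same average taken over the columns in $J_s$. Bernstein's inequality remains valid for sampling without replacement [12]. With probability at least $1-n^{-2}$, it gives

$$|D_{ij}^s-D_{ij}|\le\frac{D_{ij}}{\log n}+C\frac{\log^2n}m\qquad\text{for all }s,i,j.$$

Put $\delta_s=\|(I-\Gamma_s)X_{J_s,\cdot}\|_F^2/(r_sn)$. By (4), this is a combination of the $D_{ij}$ with nonnegative weights that sum to $1/2$.

Divide (12) by $r_sr_{s+1}$. Its left-hand side becomes $\delta_{s+1}$ with $D^s$ in place of $D$. By the symmetry of $X$, the first term on the right becomes $\delta_s$ with $D^{s+1}$ in place of $D$. Therefore

$$\Big(1-\frac1{\log n}\Big)\delta_{s+1}\le\Big(1+\frac1{\log n}\Big)\delta_s+C\frac{\log^2n}m.$$

Since $\delta_0=0$ and $L\preceq\log n$, we obtain $\delta_L\preceq\log^3n/m$.

**The last step.** We have $\|X-\Gamma_LX\Gamma_L\|_F\le2n\sqrt{\delta_L}$. Apply (11) with $\mu=\Gamma_LX\Gamma_L$ and $\xi=\Gamma_LE\Gamma_L$, again with a union bound over clusterings and net points. This yields

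$$\ell_2(\hat\Pi)\le2\|\hat X-X\|_F\preceq n\sqrt{\delta_L}+\sqrt n\log n\preceq\frac{n\log^2n}{Q^{1/4}}.$$

The lower bound on $\mathfrak R(Q)$ is Corollary 3(i). ∎

### D.3 Proof of Proposition 6

Take Gaussian noise and $\varphi(u)=\mathbf 1\{|u|\le16w/n\}$, with $w=\lfloor n/2000\rfloor$. As in Section C.5, we may assume that $X$ is a uniformly permuted fixed matrix with between $w$ and $64w$ off-diagonal ones per row.

For a fixed ordering, the count $\nu$ of Lemma 11 has mean at most $2wn\cdot64w/(n-1)\le wn/10$. A transposition in $\pi$ changes it by at most $8w$. Revealing $\pi$ one value at a time, Azuma's inequality gives $\mathbb P(\nu\ge wn/2)\le e^{-c'n}$.

After orthonormalization, each answer is a signal bounded by $n$ plus fresh standard Gaussian noise. The mutual information between $\pi$ and $\hat\Pi$ is thus at most $\frac Q2\log(1+n^2)$.

Apply the data processing inequality to the event $\{\nu\ge wn/2\}$, comparing the joint law of $(\pi,\hat\Pi)$ with the product of its marginals. For $c$ small, we get

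$$\mathbb P(\nu\ge wn/2)\le\frac{\frac Q2\log(1+n^2)+\log2}{c'n}\le\frac12 .$$

By Lemma 11, $\ell_2(\hat\Pi)^2\ge wn/8$ with probability at least $1/2$. ∎
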